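# Verifiability of Instrumental Variables in Additive Noise Causal Models with Generic Outcome Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A candidate instrument $Z$ for $X\to Y$ can be refuted by showing that no residual $Y-g(X)$ is independent of it. This paper determines when passing that test shows the instrument to be valid. We consider outcomes $Y=f(X)+\varphi(\mathbf P)+\varepsilon_Y$, where the other parents $\mathbf P$ of $Y$ may be hidden, may include $Z$, and have a joint density with $X$. All other mechanisms are arbitrary. We assume that $Z$ is not a descendant of $Y$ and is complete for a linear class of almost everywhere differentiable effect functions with exponential moments. For every $\varphi$ and almost every perturbation of $\varphi$ by a cubic in a bounded transform of $\mathbf P$, we prove that the test is passed if and only if $Z$ is independent of $\mathbf P$, with one exception. Under faithfulness, this verifies both exogeneity and the exclusion restriction. The exception requires that $Y$ have exactly one other parent and that $Z$ merely reallocate two values between this parent and a function of the treatment. The exception does occur, and degree three cannot be lowered. We also treat conditioning sets and, for piecewise analytic effects, several treatments.

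**Keywords:** instrumental variable; exclusion restriction; additive noise model; hidden variables; genericity

## 1. Introduction

An instrumental variable (IV) identifies a causal effect despite unmeasured confounding, provided that it is valid. Validity is usually argued from background knowledge, and a long-standing question is how much of that argument can be replaced by data. For a continuous treatment and unrestricted mechanisms, data cannot even refute it [2,3].

Xie et al. [1] showed that structural assumptions change the picture. In a linear non-Gaussian model, a single valid instrument is independent of the IV residual, and many invalid instruments are not. Their IV-GIN condition is only necessary. It misses every direct edge from an otherwise valid instrument to the outcome, and it misses some hidden common causes. They proposed nonlinear additive noise models as the next case to study. Guo et al. [4,5] extended the test to such models, but obtained sufficiency only by assuming a non-degeneracy condition on the invalid candidates.

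What a user needs is the converse: *if the test is passed, is the instrument valid?* In a nonlinear model this looks less likely than in a linear one. The effect is now an unknown function, so there are infinitely many parameters with which a violation can be absorbed.

We show that a few generic coefficients in the outcome equation are nevertheless enough. Throughout, the outcome is additive in the treatment, its parents have a joint density, and the candidate is a nondescendant of the outcome that is complete for a regular class of effect functions (Section 3). Our contributions are as follows.

1. We prove that, for almost every cubic perturbation of the outcome mechanism, passing the test forces the instrument to be independent of the other parents of the outcome, apart from one configuration that we call *reallocation* (Theorem 2). No genericity is required of the rest of the system, which may be linear and Gaussian.
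2. Under faithfulness, we deduce that outside this configuration the test is generically equivalent to the graphical instrument criteria, with arbitrary hidden variables and with conditioning sets (Theorem 3).
3. We show that reallocation can defeat the test for every Lipschitz outcome mechanism, and that the degree, completeness, differentiability and density assumptions are all needed. We extend the classification to several treatments with piecewise analytic effects (Theorem 4).
4. For outcomes with at least two other parents and no conditioning set, we give a consistent test. For a randomly perturbed outcome mechanism, its probability of accepting an instrument together with a wrong effect estimate tends to zero uniformly over compact families of models (Theorem 5).

## 2. Related Work

### 2.1. Tests of Instrument Validity

Methods based on several instruments assume that a majority of them [6], or at least two [7], are valid. For a single instrument in a linear model, Delbianco [8] tests exclusion through fourth-order cumulants, assuming exogeneity and a factor structure. Chu et al. [9] study direct effects in additive models, also assuming exogeneity. Sharma [10] compares the marginal likelihoods of valid and invalid discrete models, and Burauel [11] applies the principle of independent mechanisms to linear models with covariates.

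The closest works are [1,4,5]. The condition that we test is theirs, apart from the handling of covariates. Both [4] and [5] assume completeness, and both derive sufficiency from a distributional non-degeneracy assumption. In [5], this assumption asks that a mixed second derivative of the log density of a residual and a candidate be nonzero for each invalid set. For smooth positive densities, that is the same as asking that the test fail. Our aim is to prove that it fails, and to find the cases in which it does not.

### 2.2. Generic Properties of Causal Models

Faithfulness is known to hold for typical parameters in many model classes [12–14]. Tramontano et al. [15] prove a generic Darmois–Skitovich theorem for linear forms in dependent errors. Loh [16] proves generic identification of a nonparametric effect from an instrument assumed to be valid. Our problem differs in two ways. We must rule out an independence for all functions $g$ at once, and we perturb only one structural equation.

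Finite-dimensional perturbations come from the theory of prevalence [17], and our analytic continuation step is the one behind the sharp Cramér–Wold theorem [18]. These reduce the problem to asking when a surface swept out by translating one curve along another can cover itself. That question is related to Lie's theory of double translation surfaces [19]. We solve the case we need directly, with differentiability assumed only almost everywhere.

## 3. Preliminaries

### 3.1. Notation and Graph Terminology

Let $G$ be a directed acyclic graph whose nodes are a treatment $X$, an outcome $Y$, other observed variables $\mathbf O$, and any finite number of hidden variables. Each variable is real and is a Borel function of its parents and its own noise, and the noises are independent. We use d-separation and faithfulness as in [12].

The graph contains the edge $X\to Y$, and we write $\mathbf P=\mathbf{Pa}(Y)\setminus\{X\}$. Unless stated otherwise, "null", "almost every" and "density" refer to Lebesgue measure.

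### 3.2. Instrumental Variable Model

**Definition 1** (Instrument criteria [20])**.** *A variable $Z$ is a valid IV for $X\to Y$ given $\mathbf W$ if:*

1. *no member of $\mathbf W$ is a descendant of $Y$;*
2. *$Z$ and $Y$ are d-separated by $\mathbf W$ once the edge $X\to Y$ is deleted;*
3. *$Z$ and $X$ are d-connected given $\mathbf W$ in $G$.*

Criterion 2 contains both exogeneity and the exclusion restriction. A *candidate pair* $(Z,\mathbf W)$ consists of $Z\in\mathbf O$ and $\mathbf W\subseteq\mathbf O\setminus\{Z\}$, none of them a descendant of $Y$. Thus criterion 1 is assumed rather than tested. Descendants of $X$ are allowed.

### 3.3. Problem Setup

Only the outcome equation has a prescribed form:

$$Y=f(X)+\varphi(\mathbf P)+\varepsilon_Y,\qquad \mathbb E|Y|<\infty. \tag{1}$$

**Assumption 1** (Effect class)**.** *The effect $f$ belongs to a linear space $\mathcal F$ of Borel functions, which contains the constants and some $g$ for which $g(X)$ is not constant. Every $g\in\mathcal F$ is differentiable almost everywhere and satisfies $\mathbb E e^{c|g(X)|}<\infty$ for some $c>0$ depending on $g$.*

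This assumption is in force throughout. Examples are the functions of bounded variation and, if $X$ has an exponential moment, the Lipschitz functions or the affine functions.

**Definition 2** (Completeness [21])**.** *A candidate pair is complete if every $g\in\mathcal F$ with $\mathbb E[g(X)\mid Z,\mathbf W]=\mathbb E[g(X)\mid\mathbf W]$ has $g(X)$ almost surely constant.*

This is the usual relevance condition of nonparametric IV regression. It concerns only observed variables. For affine $\mathcal F$ and $\mathbf W=\varnothing$, it follows from $\mathrm{Cov}(Z,X)\ne0$.

We next specify what "generic" means. Fix a continuously differentiable function $s$ with positive derivative such that $s(\mathbf P)$, taken coordinatewise, is bounded. One may always take $s=\tanh$, and one may take the identity when $\mathbf P$ is bounded.

**Definition 3** (Perturbation family)**.** *A perturbation family is a finite-dimensional linear space $\mathcal B$ of Borel functions $b$ with $b(\mathbf P)$ bounded. It has degree $K$ in $\mathbf U\subseteq\mathbf P$ if it contains all polynomials in $s(\mathbf U)$ of degree at most $K$. The model perturbed by $b$ has outcome*

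$$Y_b=f(X)+\varphi(\mathbf P)+b(\mathbf P)+\varepsilon_Y. \tag{2}$$

A perturbation changes neither the effect $f$ nor the joint law of the nondescendants of $Y$. It adds no edge to the graph.

## 4. Necessary and Sufficient Condition for Instrumental Variables

We begin with an example, then state the main theorem, and finally translate it into graphical terms. All proofs are in Appendix A.

### 4.1. A Motivating Example

Let $Z,V,E$ be bounded and continuous, with $(V,E)$ independent of $Z$ and $\mathbb EV=0$. Suppose that

$$X=Z+V,\qquad Y=f(X)+c_1Z+c_2Z^2+E.$$

Put $g(x)=f(x)+c_1x+c_2x^2$. Then

$$Y-g(X)=E-c_1V-c_2V^2-2c_2ZV.$$

This residual has constant conditional mean given $Z$, so IV regression returns $g$ in place of $f$. If $c_2=0$, the residual is even independent of $Z$. This is the undetectable direct effect of [1, Section 5.2.2]. If $c_2\ne0$, its conditional variance depends on $Z$, and the violation becomes visible.

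Here we could compute $g$. In general we know neither the hidden structure nor the function that absorbs the violation.

### 4.2. The Residual Independence Condition

**Definition 4.** *A candidate pair satisfies the residual independence (RI) condition if some $g\in\mathcal F$, called a witness, satisfies*

$$Y-g(X)\perp\!\!\!\perp Z\mid\mathbf W.$$

For $\mathbf W=\varnothing$, this is the IV-GIN condition [1] when $\mathcal F$ is affine and $\mathrm{Cov}(Z,X)\neq0$. It is the auxiliary-based independence condition [4] when $\mathcal F$ is nonparametric.

**Remark 1.** For nonempty $\mathbf W$, Theorem 2 of [1] asks for a linear form in $(X,Y,\mathbf W)$ that is independent of $(Z,\mathbf W)$. This is too strong to be necessary. In the linear non-Gaussian model $U\to W\to Z\to X\to Y\leftarrow U$, the variable $Z$ is valid given $W$. Yet no nonzero form in $(X,Y,W)$ eliminates all of $\varepsilon_Z$, $\varepsilon_W$ and $\varepsilon_U$. We therefore use conditional independence.

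The following direction is essentially known [1,4].

**Theorem 1** (Necessary condition)**.** *If $\mathbf P\perp\!\!\!\perp Z\mid\mathbf W$, and in particular if the candidate $Z$ is valid given $\mathbf W$, then RI holds with witness $f$. If the pair is also complete, then $g(X)-f(X)$ is almost surely constant for every witness $g$.*

The converse has one obstruction.

**Definition 5** (Reallocation)**.** *The variable $Z$ reallocates a parent $U\in\mathbf P$ given $\mathbf W$ if $U$ and $Z$ are dependent given $\mathbf W$, but there is a Borel map $\Theta$, assigning to each $x$ a set of at most one real number, such that*

$$\{U\}\cup\Theta(X)\perp\!\!\!\perp Z\mid\mathbf W.$$

In words, $U$ and a function of the treatment form an unordered pair. The instrument carries no information about the pair, only about which member is which.

**Theorem 2** (Generic sufficiency)**.** *Let $(Z,\mathbf W)$ be a complete candidate pair, and let $\mathbf U\subseteq\mathbf P$ consist of $d$ parents such that $(\mathbf U,X)$ has a density. The set of $b\in\mathcal B$ for which RI holds is either contained in a closed null set or equal to $\mathcal B$. In the second case:*

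*(a) If $d\ge2$ and $\mathcal B$ has degree 2 in $\mathbf U$, then $\mathbf U\perp\!\!\!\perp Z\mid\mathbf W$.*

*(b) If $\mathbf U=\{U\}$ and $\mathcal B$ has degree 3 in $U$, then either $U\perp\!\!\!\perp Z\mid\mathbf W$ or $Z$ reallocates $U$ given $\mathbf W$.*

*(c) If, in the setting of (b), every member of $\mathcal F$ is piecewise polynomial of degree at most 2, then $U\perp\!\!\!\perp Z\mid\mathbf W$.*

The conclusion is the independence that one would test if $\mathbf U$ were observed.

The proof has two steps. Let $\gamma$ be the vector of monomials in the perturbation. First, completeness makes the witness depend affinely on $b$. As a result, a single vector

$$\Xi=\gamma(s(\mathbf U))-\eta(X),$$

with the components of $\eta$ in $\mathcal F$, is conditionally independent of $Z$. Second, we show that subtracting a point of an unknown curve $\eta$ cannot conceal $\mathbf U$. For $d\geq2$, the vector $\Xi$ determines $\mathbf U$. For $d=1$, it does so unless $\eta$ runs along a translate of the reflected curve $-\gamma$, and this produces reallocation.

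### 4.3. Graphical Implications

**Theorem 3** (Equivalence with the instrument criteria)**.** *Suppose that $(\mathbf P,X)$ has a density, that the nondescendants of $Y$ are faithful to their subgraph, and that $\mathcal B$ has degree 3 in each single member of $\mathbf P$. Consider the complete candidate pairs for which at least one of the following holds:*

1. *$\mathbf P\setminus\mathbf W$ has at least two members, and $\mathcal B$ has degree 2 in $\mathbf P\setminus\mathbf W$;*
2. *every member of $\mathcal F$ is piecewise polynomial of degree at most 2;*
3. *$Z$ reallocates no member of $\mathbf P$ given $\mathbf W$.*

*For almost every $b\in\mathcal B$, each such pair satisfies RI if and only if $Z$ is a valid IV given $\mathbf W$. When it does, every witness equals $f$ almost surely up to a constant.*

If $\mathcal B$ consists of all cubics in $s(\mathbf P)$, the only complete pairs left out are those for which $\mathbf P\setminus\mathbf W$ is a single reallocated parent. Cases 2 and 3 need no interaction terms, so they also apply within models that are additive across parents. Case 2 includes the original IV-GIN test without covariates.

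## 5. Limits of Verifiability

### 5.1. Reallocation

**Proposition 1.** *Suppose that $Z$ reallocates $U$ given $\mathbf W$ through $\Theta$, and that $(U,X)$ has a density.*

*(a) The conditional mutual information satisfies $I(U;Z\mid\mathbf W)\le\log2$.*

*(b) If $\mathbf P=\{U\}$, then for every $\varphi$ the function $g(x)=f(x)-\sum_{t\in\Theta(x)}\varphi(t)$ satisfies $Y-g(X)\perp\!\!\!\perp Z\mid\mathbf W$. Hence RI holds whenever $g\in\mathcal F$.*

By (a), a violation of more than one bit is never a reallocation. In particular, if $(Z,\mathbf W)$ has a density, then $Z$ cannot reallocate itself. Theorem 2(b) with $U=Z$ then shows that a direct edge $Z\to Y$ is detected for almost every $b$, with no exception.

**Example 1.** Let $Z$ be uniform on $[0,1]$, let $\mathbf P=\{U\}$, and let $(U,X)$ have the positive conditional density

$$p(u,x\mid z)=1+\tfrac12\,(e^{xz}-e^{uz}),\qquad (u,x)\in[0,1]^2.$$

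For an integrable $g$ with $\bar g=\int_0^1g$,

$$\mathbb E[g(X)\mid Z=z]=\bar g+\tfrac12\int_0^1(g(x)-\bar g)\,e^{xz}\,dx.$$

The integral is analytic in $z$ and vanishes at $z=0$. If it is constant, all moments of $g-\bar g$ vanish, so $g=\bar g$ almost everywhere. Thus $Z$ is complete. The same formula with the opposite sign shows that $U$ depends on $Z$.

However, $p(u,x\mid z)+p(x,u\mid z)=2$, so $\{U,X\}$ is independent of $Z$. Take $\mathcal F$ to be the Lipschitz functions. Then RI holds for every Lipschitz $\varphi$, with witness $f-\varphi$ instead of $f$.

This can happen when two units share two doses fixed in advance, the instrument influences only who receives which, and each outcome depends on both doses.

### 5.2. Necessity of the Assumptions

**Proposition 2.** *Theorem 2 becomes false after any one of the following changes:*

1. *degree 2 is replaced by degree 1 in (a);*
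2. *degree 3 is replaced by degree 2 in (b) or (c);*
3. *completeness is replaced by dependence between $Z$ and $X$;*
4. *differentiability is removed from Assumption 1;*
5. *the density of $(\mathbf U,X)$ is not required.*

### 5.3. Several Treatments

With a vector of treatments, the obstruction has the same form, but more values can take part.

**Theorem 4.** *Let $X$ take values in $\mathbb R^k$, and suppose that every member of $\mathcal F$ is real analytic on an open set of full measure. Let $(Z,\mathbf W)$ be a complete candidate pair, let $\mathbf U\subseteq\mathbf P$ have $d\ge1$ members, and let $(\mathbf U,X)$ have a density. Suppose that $\mathcal B$ has degree $4k+3$ in $\mathbf U$ and that RI holds on a non-null set of $b$. Then there is a Borel map $\Theta$, whose values are subsets of $\mathbb R^d$ with at most $\lfloor k/d\rfloor$ points, such that*

$$\{\mathbf U\}\cup\Theta(X)\perp\!\!\!\perp Z\mid\mathbf W.$$

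*Consequently $I(\mathbf U;Z\mid\mathbf W)\le\log(1+\lfloor k/d\rfloor)$, and $\mathbf U\perp\!\!\!\perp Z\mid\mathbf W$ whenever $d>k$.*

## 6. Algorithm for Verifying a Candidate IV

We return to a scalar treatment and take $\mathbf W=\varnothing$. Let $\mathcal K\subseteq\mathcal F$ be a set of continuous functions that is compact under locally uniform convergence. For a law $\mu$ of $(Z,X,Y)$, put $R=Y-g(X)$ and

$$\mathcal D(\mu,g)=\iint\left|\mathbb E_\mu e^{i(tR+t'Z)}-\mathbb E_\mu e^{itR}\,\mathbb E_\mu e^{it'Z}\right|^2\mathcal N(dt)\,\mathcal N(dt'),$$

where $\mathcal N$ is the standard normal law. This is the Hilbert–Schmidt independence criterion with Gaussian kernels [22], and it vanishes exactly when $R\perp\!\!\!\perp Z$. Minimizing it to estimate an effect from a valid instrument was proposed in [23].

**Algorithm 1** (Verification by residual independence)

*Input:* $n$ independent observations of $(Z,X,Y)$, the set $\mathcal K$, and a threshold $\lambda_n>0$.

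1. Form the empirical law $\hat\mu_n$.
2. Choose a measurable minimizer $\hat g_n$ of $\mathcal D(\hat\mu_n,\cdot)$ on $\mathcal K$.
3. If $\mathcal D(\hat\mu_n,\hat g_n)\le\lambda_n$, accept $Z$ and return $\hat g_n$. Otherwise reject $Z$.

A model $\theta=(Q,f,\varphi)$ consists of the law $Q$ of $(Z,X,\mathbf P,\varepsilon_Y)$, an effect $f\in\mathcal K$, and a continuous $\varphi$. Models converge when their laws converge weakly and their functions converge locally uniformly. With $X'$ an independent copy of $X$, we measure the error of an estimate by

$$\rho_\theta(g)=\mathbb E\min\{1,\,|(g-f)(X)-(g-f)(X')|\}.$$

**Theorem 5** (Consistency and uniform soundness)**.** *Let $\mathcal M$ be a compact set of models of the form (1) with $|\mathbf P|=d\ge2$. Suppose that in each of them Assumption 1 holds, $(Z,\varnothing)$ is complete, and $(\mathbf P,X)$ has a density. Let $\mathcal B$ be the polynomials of degree at most 2 in $\tanh(\mathbf P)$. Let $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

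*(a) If $\mathbf P\perp\!\!\!\perp Z$, then for every $b$ the probability of rejection is at most $4/(n\lambda_n)$.*

*(b) Otherwise, for almost every $b$, the probability of acceptance tends to zero.*

*(c) If $b$ is drawn once from a fixed density on $\mathcal B$ before the data are sampled, then for every $r>0$,*

$$\sup_{\theta\in\mathcal M}\ \Pr\{Z\text{ is accepted and }\rho_\theta(\hat g_n)>r\}\longrightarrow0.$$

Part (c) needs neither faithfulness nor a gap between valid and invalid models. For example, fix a complete law of $(Z,X)$, and let $\mathbf P$ have any conditional density on $[0,1]^d$ bounded by a given constant greater than one. Let $f$, $\varphi$ and the integrable law of $\varepsilon_Y$ range over compact sets. This family is compact, and it contains invalid models arbitrarily close to valid ones.

## 7. Discussion

*How does this fit with the known impossibility results?* The results of [2,3] concern unrestricted outcome equations. Within additive models, [1,4,5] exhibit invalid instruments that pass the test, for instance when the direct effect is proportional to the first stage. Under our assumptions, such examples occupy a null set of perturbations unless they are reallocations. Verification here therefore has the same status as inference under faithfulness: it is correct for almost every mechanism. Exactly linear mechanisms can lie in the exceptional set, and nearly linear ones may require very large samples.

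*Is non-Gaussianity still needed?* No. In [1], the information about validity comes from the noise distributions. Here it comes from the way in which the other parents enter the outcome. The variables $Z$, $X$ and $\mathbf P$ may be jointly Gaussian.

## 8. Conclusions and Further Work

Under the assumptions of Theorem 3, residual independence generically verifies a single instrument, and reallocation is the only obstruction. Table 1 compares this with the linear theory.

**Table 1.** Violations detected by residual independence. The second row assumes the hypotheses of Theorem 3, apart from its three cases, and a density for $(Z,\mathbf W)$.

| Outcome mechanism | Open path through another parent of $Y$ | Direct edge $Z\to Y$ |
|---|---|---|
| Linear, with non-Gaussian noise [1] | Some | No |
| Almost every cubic perturbation | All except reallocation | Yes |

Several questions remain open. We assume that candidates are not descendants of $Y$, and we assume completeness, which is not testable in general [24]. Theorem 5 gives no rate of convergence. We also do not know whether the exponential moment in Assumption 1 is needed, or whether the degree in Theorem 4 can be reduced for $k\geq2$.

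## Appendix A. Proofs

We use three standard facts.

**(F1)** If a map on a subset of $\mathbb R$ is differentiable at every point of a set, then that set is a countable union of sets on which the map is Lipschitz [25, 3.1.8].

**(F2)** The image of a Borel set under a Borel map between Euclidean spaces is Lebesgue measurable [26].

**(F3)** Let $T$ be a random vector, and let $\Xi$ and $M$ be Borel maps into standard Borel spaces. Suppose that $\Xi(t)=\Xi(t')$ implies $M(t)=M(t')$ for $t,t'$ in a Borel set of probability one. Then $M(T)$ is almost surely a Borel function of $\Xi(T)$. Indeed, its regular conditional law given $\Xi(T)$ is almost surely a point mass.

### Appendix A.1. Proof of Theorem 1

Let $G_0$ be the subgraph on the nondescendants of $Y$.

**Lemma A1.** *A candidate pair satisfies criterion 2 if and only if $Z\notin\mathbf P$ and $\mathbf W$ d-separates $Z$ from $\mathbf P\setminus\mathbf W$ in $G_0$.*

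**Proof.** Delete $X\to Y$ and take a path from $Z$ to $Y$ that is open given $\mathbf W$. Every node on it is an ancestor of an endpoint or of $\mathbf W$, so no proper descendant of $Y$ lies on it. It therefore ends with $U\to Y$ for some $U\in\mathbf P$. Either $U=Z$, or $U\notin\mathbf W$ and the rest of the path is open in $G_0$. Conversely, the edge $Z\to Y$ is an open path, and an open path in $G_0$ from $Z$ to $U\in\mathbf P\setminus\mathbf W$ extends by $U\to Y$. □

Validity thus gives $\mathbf P\perp\!\!\!\perp Z\mid\mathbf W$. Since $\varepsilon_Y$ is independent of the nondescendants of $Y$, we obtain $\varphi(\mathbf P)+\varepsilon_Y\perp\!\!\!\perp Z\mid\mathbf W$.

For an integrable variable $A$, write

$$\Delta A=\mathbb E[A\mid Z,\mathbf W]-\mathbb E[A\mid\mathbf W].$$

Every witness satisfies $\Delta g(X)=\Delta Y$. By completeness, two witnesses differ almost surely by a constant. □

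### Appendix A.2. Eliminating the Unknown Function

**Lemma A2.** *For a complete candidate pair, let $B$ be the set of $b\in\mathcal B$ for which RI holds. Either $B$ lies in a closed null set, or $B=\mathcal B$. In the second case, for every finite vector $h$ of functions in $\mathcal B$, there is a vector $\eta$ of functions in $\mathcal F$ with*

$$h(\mathbf P)-\eta(X)\perp\!\!\!\perp Z\mid\mathbf W.$$

**Proof.** By linearity, it suffices to treat a basis $h=(h_1,\dots,h_N)$. Identify $b$ with its coefficient vector. The set

$$L=\{b:\ \Delta Y_b=\Delta g(X)\text{ for some }g\in\mathcal F\}$$

is empty or an affine subspace, and it contains $B$. If $L\ne\mathbb R^N$, we are done.

Otherwise, there are $\eta_0,\dots,\eta_N\in\mathcal F$ with $\Delta Y=\Delta\eta_0(X)$ and $\Delta h_j(\mathbf P)=\Delta\eta_j(X)$. Put $\eta=(\eta_1,\dots,\eta_N)$ and

$$A=Y-\eta_0(X),\qquad \Xi=h(\mathbf P)-\eta(X).$$

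By completeness, any witness for $b$ equals $\eta_0+b^{\mathsf T}\eta$ almost surely up to a constant. Thus $b\in B$ if and only if $A+b^{\mathsf T}\Xi\perp\!\!\!\perp Z\mid\mathbf W$. Equivalently,

$$\Phi_{H,t}(b):=\mathbb E\big[H\,e^{it(A+b^{\mathsf T}\Xi)}\big]=0$$

for every real $t$ and every bounded function $H$ of $(Z,\mathbf W)$ with $\mathbb E[H\mid\mathbf W]=0$.

The vector $\Xi$ has an exponential moment, so each $\Phi_{H,t}$ is real analytic on $\mathbb R^N$. If one of them is not identically zero, its zero set is closed and null and contains $B$. Otherwise $B=\mathbb R^N$. Substituting $b=\omega/t$ and letting $t\to0$ then gives $\mathbb E[He^{i\omega^{\mathsf T}\Xi}]=0$ for all $\omega$ and $H$. Hence $\Xi\perp\!\!\!\perp Z\mid\mathbf W$. □

This proof does not use the dimension of $X$.

### Appendix A.3. Rigidity of the Twisted Cubic

In this subsection, $\gamma(u)=(u,u^2,u^3)$. With $a=u'-u$ and $m=(u+u')/2$,

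$$\gamma(u')-\gamma(u)=(a,\ 2am,\ 3am^2+a^3/4).$$

Every such difference is therefore a zero of the even polynomial

$$F(v)=4v_1v_3-3v_2^2-v_1^4.$$

For $y\in\mathbb R^3$, define

$$w(y)=\big(1,\ y_1,\ y_1^2,\ y_2,\ 4(y_1^3-y_3),\ F(y)\big)\in\mathbb R^6.$$

Direct expansion gives

$$F(y'-y)=\langle w(y),w(y')\rangle, \tag{A1}$$

where

$$\langle w,w'\rangle=w_1w_6'+w_6w_1'+w_2w_5'+w_5w_2'+6w_4w_4'-6w_3w_3'$$

is a nondegenerate symmetric bilinear form.

**Lemma A3.** *Let $C,C'\subset\mathbb R^3$ be infinite sets with $F(y'-y)=0$ for all $y\in C$ and $y'\in C'$. Suppose that on each set the first coordinate is constant or takes infinitely many values, and that it is not constant on $C\cup C'$. Then $C\cup C'\subseteq c+\epsilon\gamma(\mathbb R)$ for some $c\in\mathbb R^3$ and $\epsilon\in\{1,-1\}$.*

**Proof.** Suppose first that $y_1=a_0$ on $C$. Then infinitely many $y'\in C'$ have $y_1'\ne a_0$. For each of them, all points of $C$ satisfy

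$$y_3=y_3'-\frac{3(y_2'-y_2)^2+(y_1'-a_0)^4}{4(y_1'-a_0)}.$$

The infinite set $C$ determines this parabola. Its coefficients determine $y_1'$, $y_2'$ and $y_3'$ in turn, which is a contradiction. By symmetry, the first coordinate takes infinitely many values on both sets.

By (A1), the spans of $w(C)$ and $w(C')$ are orthogonal, so their dimensions sum to at most six. Each span projects onto the first three coordinates, by the Vandermonde determinant. Hence both have dimension three, and both projections are isomorphisms.

It follows that $y_2$ and $y_1^3-y_3$ are polynomials of degree at most two in $y_1$ on $C$. Thus $C$ lies on a curve $(a,p(a),q(a))$, where

$$p(a)=p_2a^2+p_1a+p_0,\qquad q(a)=a^3+q_2a^2+q_1a+q_0.$$

Likewise, $C'$ lies on such a curve with polynomials $\tilde p,\tilde q$. The equation

$$4(a'-a)\big(\tilde q(a')-q(a)\big)=3\big(\tilde p(a')-p(a)\big)^2+(a'-a)^4$$

holds on a product of infinite sets, and hence identically.

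Setting $a'=a$ gives $\tilde p=p$. Dividing by $a'-a$ and again setting $a'=a$ gives $\tilde q=q$. Divide once more and put $\sigma=a+a'$. Since $4(a^2+aa'+a'^2)=3\sigma^2+(a'-a)^2$, we obtain

$$3\sigma^2+4q_2\sigma+4q_1=3(p_2\sigma+p_1)^2.$$

Therefore $p_2=\epsilon\in\{1,-1\}$, $q_2=\tfrac32\epsilon p_1$ and $q_1=\tfrac34p_1^2$. These identities say that $(a,p(a),q(a))-\epsilon\gamma(\epsilon a+p_1/2)$ does not depend on $a$. □

### Appendix A.4. What the Residual Vector Determines

**Lemma A4.** *Let $\eta$ be a Borel, almost everywhere differentiable map on $\mathbb R$, and put $\Xi(u,x)=\gamma(u)-\eta(x)$ for $u\in\mathbb R^d$.*

*(a) Let $d\ge2$ and $\gamma(u)=(u,uu^{\mathsf T})$. On a Borel set of full measure, $\Xi(u,x)=\Xi(u',x')$ implies $u=u'$.*

*(b) Let $d=1$ and $\gamma(u)=(u,u^2,u^3)$. There is a Borel map $\Theta$ with $|\Theta(x)|\le1$ such that, on a Borel set of full measure, $\Xi(u,x)=\Xi(u',x')$ implies*

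$$\{u\}\cup\Theta(x)=\{u'\}\cup\Theta(x').$$

*If $\eta$ is piecewise polynomial of degree at most 2, one can take $\Theta\equiv\varnothing$.*

**Proof.** *Step 1: a nonzero difference determines its endpoints.* For $u\ne u'$, put $a=u'-u$ and $m=(u+u')/2$. The linear and quadratic parts of $v=\gamma(u')-\gamma(u)$ are $a$ and $S=am^{\mathsf T}+ma^{\mathsf T}$. Hence

$$u=\Psi(v):=\frac{Sa}{|a|^2}-\frac{(a^{\mathsf T}Sa)\,a}{2|a|^4}-\frac a2,\qquad u'=\Psi(-v). \tag{A2}$$

This formula defines a smooth map $\Psi$ on the open set of all vectors with nonzero linear part. If $\Xi(u,x)=\Xi(u',x')$ and $u\ne u'$, then

$$\eta(x')-\eta(x)=\gamma(u')-\gamma(u),\qquad u=\psi_x(x'):=\Psi\big(\eta(x')-\eta(x)\big). \tag{A3}$$

Let $D$ be a Borel set of full measure at whose points $\eta$ is differentiable. For a Borel set $\mathcal E\subseteq D\times D$, put

$$N(\mathcal E)=\{(\psi_x(x'),x):\ (x,x')\in\mathcal E,\ \psi_x(x')\text{ is defined}\}.$$

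This set is measurable by (F2). By (F1), the part of $D$ on which $\psi_x$ is defined is a countable union of sets on which $\psi_x$ is Lipschitz.

If $d\ge2$, a Lipschitz image of a subset of $\mathbb R$ is null in $\mathbb R^d$. So $N(D\times D)$ has null sections and is null. Together with (A3), this proves (a).

If $d=1$, then $\psi_x$ maps null subsets of $D$ to null sets. So $N(\mathcal E)$ is null whenever $\mathcal E$ is null. We assume $d=1$ from now on.

*Step 2: decomposition into pieces.* Let $\nu$ be the image under $\eta$ of a probability measure on $D$ equivalent to Lebesgue measure. Given a Borel set $C\subseteq\mathbb R^3$ with $\nu(C)>0$, choose a subspace $V\subseteq\mathbb R^6$ of least dimension with $\nu(C\cap w^{-1}(V))>0$. Within $C\cap w^{-1}(V)$, the preimage of every proper subspace of $V$ is $\nu$-null.

A maximal disjoint family of sets obtained in this way is countable and covers $\mathbb R^3$ up to a $\nu$-null set. Take their preimages under $\eta$, and remove a null set from $D$. We obtain a partition of $D$ into Borel *pieces* $D_i$ of positive measure, with subspaces $V_i$, such that:

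- the piece containing $x$ depends only on $\eta(x)$;
- $w(\eta(x))\in V_i$ for all $x\in D_i$;
- for each proper subspace $V\subset V_i$, the set $\{x\in D_i:w(\eta(x))\in V\}$ is null.

If $\dim V_i=1$, then $\eta$ is constant on $D_i$, because $w(y)$ has first coordinate 1 and determines $y$. Call such a piece *constant*. On every other piece, the level sets of $\eta$ are null, so $\eta(D_i)$ is infinite. On each piece, the first coordinate $\eta_1$ is constant or has null level sets, since $y_1=a$ is the linear condition $w_2=aw_1$.

Call $(i,j)$ *linked* if $V_i$ and $V_j$ are orthogonal for $\langle\cdot,\cdot\rangle$. Suppose they are not linked. For almost every $x\in D_i$, the vector $w(\eta(x))$ is then not orthogonal to $V_j$. By (A1), $F(\eta(x')-\eta(x))\ne0$ for almost every $x'\in D_j$. Consequently,

$$\mathcal E_0=\bigcup_{(i,j)\text{ not linked}}\{(x,x')\in D_i\times D_j:\ F(\eta(x')-\eta(x))=0\}$$

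is null.

*Step 3: definition of $\Theta$.* Call a nonconstant piece *positive* or *negative* if $\eta(D_i)\subseteq c+\epsilon\gamma(\mathbb R)$ with $\epsilon=1$ or $\epsilon=-1$, respectively. An infinite subset of such a curve determines $c$ and $\epsilon$. On these pieces, the equation

$$\eta(x)=c+\epsilon\gamma(\tau(x))$$

therefore defines a Borel function $\tau$. Put $\Theta(x)=\{\tau(x)\}$ on negative pieces, and $\Theta(x)=\varnothing$ elsewhere. On $D$, the set $\Theta(x)$ depends only on $\eta(x)$.

Remove the following null sets from $\mathbb R\times D$:

- the set $N(\mathcal E_0)$;
- the graphs $u=\Psi(y-\eta(x))$, where $y$ runs over the countably many values of $\eta$ on constant pieces;
- the graph $u=\tau(x)$ over the positive pieces.

Let $\Omega$ be a Borel subset of full measure of what remains.

*Step 4: coincidences in $\Omega$.* Let $(u,x),(u',x')\in\Omega$ have the same image under $\Xi$, with $x\in D_i$ and $x'\in D_j$. If $u=u'$, then $\eta(x)=\eta(x')$, and the conclusion holds.

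Suppose that $u\ne u'$. By (A3), $F(\eta(x')-\eta(x))=0$. The first removal shows that $(i,j)$ is linked. The second, applied to both points, shows that neither piece is constant. Moreover, $\eta_1(x)\ne\eta_1(x')$. Lemma A3 thus places $\eta(D_i)$ and $\eta(D_j)$ on one curve $c+\epsilon\gamma(\mathbb R)$, and

$$\gamma(u')-\gamma(u)=\epsilon\big(\gamma(\tau(x'))-\gamma(\tau(x))\big).$$

If $\epsilon=1$, then (A2) gives $u=\tau(x)$, which the third removal excludes. So $\epsilon=-1$, and (A2) gives $u=\tau(x')$ and $u'=\tau(x)$. This is the required equality of sets.

Finally, a curve of degree at most two lies in a plane, and a plane meets $c-\gamma(\mathbb R)$ in at most three points. If $\eta$ is piecewise of degree at most two, it therefore takes only countably many values on a negative piece. Its level sets there are null, so no negative piece exists. □

### Appendix A.5. Proofs of Theorems 2 and 3

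**Proof of Theorem 2.** The dichotomy is Lemma A2. In its second case, apply that lemma to $h(\mathbf P)=\gamma(s(\mathbf U))$, with $\gamma$ as in Lemma A4. We obtain

$$\Xi=\gamma(s(\mathbf U))-\eta(X)\perp\!\!\!\perp Z\mid\mathbf W.$$

The vector $(s(\mathbf U),X)$ has a density, so it lies almost surely in the full-measure set of Lemma A4.

In case (a), (F3) shows that $\mathbf U$ is almost surely a function of $\Xi$. It is thus conditionally independent of $Z$. In case (b), the same holds for $\{s(U)\}\cup\Theta(X)$. Intersect this set with the range of $s$ and apply $s^{-1}$ to obtain the independence in Definition 5. In case (c), $\Theta$ is empty. □

**Proof of Theorem 3.** For valid pairs, Theorem 1 applies to every $b$. Take an invalid pair among those considered. Completeness implies that $Z$ and $X$ are dependent given $\mathbf W$, so criterion 3 holds. Hence criterion 2 fails.

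By Lemma A1, either $Z\in\mathbf P$, or some $U\in\mathbf P\setminus\mathbf W$ is d-connected to $Z$ given $\mathbf W$ in $G_0$. In the second case, faithfulness makes $U$ and $Z$ conditionally dependent. In the first case the same holds with $U=Z$, because completeness prevents $Z$ from being a function of $\mathbf W$.

In cases 1, 2 and 3, apply parts (a), (c) and (b) of Theorem 2, respectively. They show that RI holds only on a null set of $b$. There are finitely many pairs, so the union of these sets is null. □

### Appendix A.6. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $M=\{U\}\cup\Theta(X)$. Given $M$, the variable $U$ takes at most two values. Hence

$$I(U;Z\mid\mathbf W)\le I(M;Z\mid\mathbf W)+I(U;Z\mid M,\mathbf W)\le\log2.$$

The density assumption gives $U\notin\Theta(X)$ almost surely. Thus $Y-g(X)=\sum_{t\in M}\varphi(t)+\varepsilon_Y$, which proves (b). □

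**Proof of Proposition 2.** Take $\mathbf W=\varnothing$, $f=\varphi=0$, and $s$ equal to the identity. In each example, $\mathbf U=\mathbf P$ depends on $Z$ and RI holds for every $b$. The noise $N$ is independent of the other exogenous variables.

1. Let $Z,U,N$ be independent and uniform on $[0,1]$. Put $X=Z+U+N$ and $\mathbf P=\{Z,U\}$, and let $\mathcal F$ be affine. For $b=c_1Z+c_2U$, the residual $Y_b-c_1X$ is independent of $Z$. This is the example of [1, Section 5.2.2].

2. Let $\mathbf P=\{U\}$ with $U$ uniform on $[-1,1]$. Put $X=U+N$ and $Z=\operatorname{sign}(U)+\varepsilon_Z$, with standard normal noises, and let $\mathcal F$ be affine. The pair is complete, since $\mathrm{Cov}(Z,X)>0$. For $b=c_1U+c_2U^2$, the residual $Y_b-c_1X=c_2U^2-c_1N+\varepsilon_Y$ is independent of $Z$.

   This is not a reallocation. If $M=\{U\}\cup\Theta(X)$ were independent of $Z$, then $\mathbb E[\operatorname{sign}(U)\mid M]=\mathbb E[Z\mid M]=0$. So $M$ would almost surely contain points of both signs, and $\Theta(X)$ would have the sign opposite to $U$. This is impossible, since $X$ has a positive density on $\mathbb R$ given either sign.

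3. Let $Z$ be Bernoulli and $X=Z+N$, with $N$ uniform on $(0,1)$. Let $\mathbf P$ be a bounded vector of dimension two that has a density and depends on $Z$. Let $\mathcal F$ be the functions of bounded variation. Write $Q_z$ for the quantile function of $b(\mathbf P)$ given $Z=z$. Put $g(x)=-Q_1(x)$ on $(0,1)$, $g(x)=-Q_0(x-1)$ on $(1,2)$, and $g=0$ elsewhere. Given either value of $Z$, the law of $b(\mathbf P)-g(X)$ is the convolution of the two conditional laws of $b(\mathbf P)$.

4. Let $\mathbf P=\{Z\}$ with $Z$ uniform on $[0,1]$, and let $N$ be standard normal in $\mathbb R^3$. Choose a Borel isomorphism $\eta:\mathbb R\to\mathbb R^3$ that carries one standard normal law to the other [26, Theorem 17.41]. Put $X=\eta^{-1}((Z,Z^2,Z^3)+N)$ and $\mathcal F=\operatorname{span}(1,\eta_1,\eta_2,\eta_3)$. Then $(Z,X)$ has a density, and completeness follows from $\mathbb E[\eta(X)\mid Z]=(Z,Z^2,Z^3)$. Since $(Z,Z^2,Z^3)-\eta(X)=-N$, RI holds for every cubic $b$. Proposition 1(a) excludes reallocation.

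5. In the first example, make $Z$ binary, remove $U$, and take $N$ standard normal. Every function of $Z$ is affine, so RI holds for every cubic $b$. This contradicts the conclusion of (c). □

### Appendix A.7. Proof of Theorem 4

Let $\gamma$ list all nonconstant monomials on $\mathbb R^d$ of degree at most $4k+3$, and put $T_t=\operatorname{Im}D\gamma(t)$. Lemma A2 gives an $\eta$ for which $\Xi(s(\mathbf U),X)\perp\!\!\!\perp Z\mid\mathbf W$, where $\Xi(u,x)=\gamma(u)-\eta(x)$.

*The value of $\Xi$ determines its tangent space.* The map $\Xi$ is analytic on an open set of full measure, so its rank is locally constant off a null set. By the constant rank theorem, almost all of its domain is covered by countably many open sets on which $\Xi$ is a submersion onto an embedded manifold $S_j$.

The points of $S_j\cap S_l$ at which $TS_j\not\subseteq TS_l$ are null in $S_j$. Indeed, at such a point some local defining function of $S_l$ has nonzero differential along $S_j$. Submersions pull null sets back to null sets. Hence, on a set of full measure, points with the same value of $\Xi$ have the same space

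$$\operatorname{Im}D\Xi(u,x)=T_u+L_x,\qquad L_x=\operatorname{Im}D\eta(x).$$

*The tangent space determines the set.* For $r\le2k+2$ distinct points, the $d$-dimensional spaces $T_{t_1},\dots,T_{t_r}$ are linearly independent. To see this, note that $\sum_iD\gamma(t_i)\alpha_i=0$ implies $\sum_i\nabla p(t_i)^{\mathsf T}\alpha_i=0$ for all polynomials $p$ of degree at most $4k+3$. Choosing

$$p(t)=\alpha_1^{\mathsf T}(t-t_1)\prod_{i\ge2}|t-t_i|^2$$

gives $\alpha_1=0$, and the other $\alpha_i$ vanish by symmetry. Since $\dim L_x\le k$, the set $\Theta(x)=\{t:T_t\subseteq L_x\}$ has at most $\lfloor k/d\rfloor$ points. Put $\Theta(x)=\varnothing$ off the open set on which $\eta$ is analytic. Its graph is Borel with finite sections, so $\Theta$ is Borel [26, Theorem 18.10].

Call $u$ *exceptional* for $x$ if $L_x$ contains a vector $v+v'$ with $0\ne v\in T_u$ and $v'\in T_t$ for some $t\ne u$. The span of all such vectors has a basis of at most $k$ of them, involving at most $2k$ points. An exceptional $u$ outside these points would give a linear dependence among at most $2k+2$ of the spaces $T_t$. So each $x$ has finitely many exceptional points, and the exceptional pairs form a null set.

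If $u$ is not exceptional and $t\ne u$, then $T_t\subseteq T_u+L_x$ implies $T_t\subseteq L_x$. Therefore

$$\{t:T_t\subseteq T_u+L_x\}=\{u\}\cup\Theta(x).$$

By (F3), this set is almost surely a function of $\Xi$. Pull it back through $s$ as in the proof of Theorem 2. The information bound follows as in Proposition 1. □

### Appendix A.8. Proof of Theorem 5

(a) For $g=f$, the variables $e^{itR}$ and $e^{it'Z}$ are independent and have variance at most one. After centering, their empirical covariance is the mean of their products minus the product of their means. These two terms have second absolute moments at most $1/n$ and $1/n^2$. Thus $\mathbb E\mathcal D(\hat\mu_n,f)\le4/n$, and Markov's inequality applies.

(b), (c) Write $\mu_{\theta,b}$ for the observed law. By the continuous mapping theorem and bounded convergence, $\mu_{\theta,b}$ is continuous in $\theta$, and $\mathcal D(\mu,g)$ and $\rho_\theta(g)$ are jointly continuous.

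Suppose that $\theta_n\to\theta$, and that $\mathcal D(\mu_{\theta,b},\cdot)$ has no zero on a compact set $\mathcal K'\subseteq\mathcal K$. Then $\mathcal D$ is bounded away from zero on $\mathcal V\times\mathcal K'$ for some weak neighborhood $\mathcal V$ of $\mu_{\theta,b}$. We may take $\mathcal V$ to be defined by finitely many bounded continuous functions. By Chebyshev's inequality, the empirical law of $n$ draws from $\mu_{\theta_n,b}$ lies in $\mathcal V$ with probability tending to one. Since $\lambda_n\to0$,

$$\Pr\nolimits_{\theta_n,b}\{Z\text{ is accepted and }\hat g_n\in\mathcal K'\}\longrightarrow0. \tag{A4}$$

For (b), take $\theta_n=\theta$ and $\mathcal K'=\mathcal K$, and apply Theorem 2(a).

If (c) failed, compactness would give a subsequence $\theta_n\to\theta\in\mathcal M$ along which the probability in (c) stays bounded away from zero. Put $\mathcal K'=\{g\in\mathcal K:\rho_\theta(g)\ge r/2\}$. For almost every $b$, the function $\mathcal D(\mu_{\theta,b},\cdot)$ has no zero on $\mathcal K'$. This follows from Theorem 1 if $\mathbf P\perp\!\!\!\perp Z$ under $\theta$, and from Theorem 2(a) otherwise.

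Moreover, $\rho_{\theta_n}\to\rho_\theta$ uniformly on $\mathcal K$. For large $n$, the event in (c) is therefore contained in the event in (A4). Integrating (A4) over $b$ by dominated convergence gives a contradiction. □
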